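# Safeguarded Fixed Point Computation Beyond the Accuracy of a Learned Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained optimizer of fixed depth typically stalls at some accuracy $\delta$. We determine how much such a solver helps when a smaller residual $\varepsilon$ is required. Let $T$ be an averaged operator on Euclidean space with a fixed point within distance $D\ge\varepsilon$ of the initial point. Suppose the learned solver answers proximally regularized versions of the fixed point problem with residual at most $\delta$. We give a safeguarded method that finds $x$ with $\|x-T(x)\|\le\varepsilon$ using

$$O\!\left(\frac{\delta^2}{\varepsilon^2}\,\log^2\!\Big(1+\frac{\sqrt{D\varepsilon}}{\delta}\Big)\right)$$

evaluations of $T$ and calls to the solver. If the solver is inaccurate, on some calls or on all, the method remains correct and uses $O(D/\varepsilon)$ evaluations, the optimal order without learning. For $\varepsilon$ below a constant fraction of $\delta$ and $D$, we prove a matching lower bound for all deterministic methods in high dimension, squared logarithm included. The same bounds hold given free access to a learned model of $T$ with uniform error $\delta$.

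---

Learning to optimize (L2O) replaces many steps of an analytic algorithm by a few layers of a trained network (Gregor and LeCun 2010). Heaton et al. (2023) made this replacement safe for convex problems. Their Safe-L2O method tests each learned update with a trusted averaged operator $T$ and applies $T$ when the test fails. The resulting sequence converges however the network behaves.

That theorem does not quantify what the network contributes. Moreover, the acceptance threshold shrinks geometrically, so a network whose residuals level off is eventually ignored. Such plateaus are expected at finite depth, and they also occur with learned operator surrogates (Gai et al. 2026). A better fallback does not recover the loss: in the worst case, a warm start with residual $\delta$ saves almost nothing on the way to $\varepsilon\ll\delta$ (Remark 1). We therefore ask:

> *How many trusted evaluations are needed to turn a learned solver of accuracy $\delta$ into a solution of accuracy $\varepsilon$?*

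Our method calls the network repeatedly on regularized problems, with centers $w$ and weights $\beta>0$ that the method selects. Safe-L2O compares $\|y-T(y)\|+\beta\|y-w\|$, where $w$ is its current iterate, with a shrinking threshold. We move the sum inside the norm and keep the threshold fixed:

$$
\text{next update}=\begin{cases}\text{learned proposal } y & \text{if } \|y-T(y)+\beta(y-w)\|\le\delta,\\ \text{fallback} & \text{otherwise.}\end{cases}
$$

The resulting safeguard has three properties.

1. Its output has residual at most $\varepsilon$ for every network.
2. Its worst-case cost has the same order as that of the best analytic method.
3. It benefits from proposals whose errors exceed $\varepsilon$ and never decrease, even if failures occur between them.

The difficulty is that fixed errors accumulate. We arrange for them to add in squares, and we prove that the remaining accumulation cannot be avoided.

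**Review of Related Methods.** Convergence of learned or heuristic updates has been obtained from residual tests (Themelis and Patrinos 2019; Heaton et al. 2023), controlled deviations (Banert et al. 2024), learned warm starts (Sambharya et al. 2024), and summable learned perturbations (Martin and Belgioioso 2026). Classical inexact proximal methods require summable errors (Rockafellar 1976) or small relative errors (Solodov and Svaiter 1999). Methods with a cheap proxy (Kovalev et al. 2022; Woodworth, Mishchenko, and Bach 2023) assume that its gradient error has a small Lipschitz constant, which uniform accuracy does not provide.

The closest rates come from nonsmooth and stochastic optimization. Mirror-prox tolerates a bounded irregular component of size $\delta$ at a cost of $O(\delta D/\sqrt N)$ in the gap after $N$ steps (Juditsky, Nemirovski, and Tauvel 2011). With stochastic noise of variance $\sigma^2$, recursive regularization makes gradients small at a noise cost of $\sigma^2/\varepsilon^2$ times logarithms (Allen-Zhu 2018; Foster et al. 2019; Chen and Luo 2024). In Foster et al., that term carries a cubed logarithm in the upper bound and a single logarithm in the lower bound. The quadratic dependence on $\delta/\varepsilon$ is thus familiar. We know of no earlier tight bound for a solver or model of fixed accuracy.

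**Our Contribution.** Define

$$
\ell=\log\!\Big(1+\frac{\sqrt{D\varepsilon}}{\delta}\Big),\qquad Q=Q(\varepsilon,\delta,D)=\frac{\delta^2\ell^2}{\varepsilon^2}. \tag{1}
$$

We show that $Q$ is the deterministic complexity of the question above, up to absolute constants, in high dimension and for $\varepsilon$ small relative to $\delta$ and $D$. One method attains this order without knowing $\delta$ or $D$. Always $Q\le D/\varepsilon$, and $Q\to D/\varepsilon$ as $\delta\to\infty$. For a fixed ratio $\delta/\varepsilon$, the cost falls from order $D/\varepsilon$ to order $\log^2(D/\varepsilon)$. Throughout, cost means the number of evaluations of $T$. Work inside the network is not counted.

## Fixed Point Methods

An operator is *averaged* if it equals $(1-\vartheta)\mathrm I+\vartheta R$ with $\vartheta\in(0,1)$ and $R$ nonexpansive. Proximal gradient, Douglas–Rachford splitting and ADMM are iterations of such operators. An operator is *firmly nonexpansive* if it is averaged with $\vartheta=1/2$. Writing $G=\mathrm I-T$, this is equivalent to either of

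$$
\langle G(x)-G(y),\,T(x)-T(y)\rangle\ge0,\qquad \langle G(x)-G(y),\,x-y\rangle\ge\|G(x)-G(y)\|^2 \tag{2}
$$

holding for all $x,y$ (Bauschke and Combettes 2017). We call $\|G(x)\|$ the residual at $x$.

Replacing an averaged $T$ by $(\mathrm I+T)/2$ gives a firmly nonexpansive operator with the same fixed points and half the residual. The following normalization therefore affects only absolute constants.

**Assumption 1.** The operator $T:\mathbb R^n\to\mathbb R^n$ is firmly nonexpansive and has a fixed point $x^\star$ with $\|x^0-x^\star\|\le D$.

The complexity without learning is known exactly.

**Theorem 1** (Lieder 2021; Kim 2021; Park and Ryu 2022). *Under Assumption 1, the Halpern iteration*

$$x^{k+1}=\frac{x^0+(k+1)\,(2T(x^k)-x^k)}{k+2}$$

*satisfies $\|G(x^{N-1})\|\le D/N$. Conversely, if $n\ge2N$, every deterministic method using $N-1$ evaluations has output residual at least $D/N$ on some operator satisfying Assumption 1.*

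**Remark 1.** Halpern's iterates stay within distance $D$ of $x^\star$ and reach residual $\delta$ after $\lceil D/\delta\rceil-1$ evaluations. By Theorem 1, a deterministic method given only such a warm start still needs at least $D/\varepsilon-D/\delta-1$ evaluations in the worst case, in high dimension.

For $w\in\mathbb R^n$ and $\beta>0$, the *regularized problem* is

$$
\text{find } y \text{ such that } G(y)+\beta(y-w)=0. \tag{3}
$$

It has a unique solution, since $y\mapsto(T(y)+\beta w)/(1+\beta)$ is a contraction. For a gradient step $T=\mathrm I-\alpha\nabla f$, it asks for the minimizer of $\alpha f(y)+\frac\beta2\|y-w\|^2$.

A *learned solver* is any procedure that returns a point $y=\mathrm{L2O}(w,\beta)$. It may use the problem data, memory and randomness. A call is *$\delta$-accurate* if

$$
\|G(y)+\beta(y-w)\|\le\delta. \tag{4}
$$

One evaluation of $T$ checks (4).

## Safeguarded Refinement Method

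**Algorithm 1.** Inputs are $x^0$, $\varepsilon$, $\delta$ and $D$, with $\ell$ as in (1).

```
1:  λ ← 4D/ε,   θ ← ε²/(16 δ² ℓ),   z ← x⁰,   g ← 0
2:  while λ > 2
3:      λ⁺ ← (1−θ)(λ−1),   β ← 1/(θ(λ−1)),   w ← z − λ⁺g
4:      y ← L2O(w, β)                              ◁ learned proposal
5:      if ‖G(y) + β(y−w)‖ > δ
6:          λ⁺ ← λ−1,   y ← z − λ⁺g                ◁ fallback
7:      t ← 1 − λ⁺/λ
8:      z ← (1−t)z + t T(y),   g ← (1−t)g + t G(y),   λ ← λ⁺
9:  return z − (λ−1)g
```

The vectors $z$ and $g$ are running averages of values of $T$ and $G$. The scalar $\lambda$ measures the remaining work. Lines 3 and 4 pose a regularized problem to the network, and Line 5 tests the answer. A fallback step in Line 6 lowers $\lambda$ by one. An accepted proposal lowers it by one and then by a further factor $1-\theta$.

Line 8 uses the true values $T(y)$ and $G(y)$, so each error of the network is fed back into later centers $w$. An iteration uses one evaluation of $T$ if the proposal is accepted and two otherwise.

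All proofs are in the appendix.

**Theorem 2.** *Let Assumption 1 hold and let $0<\varepsilon\le\min\{\delta,D\}$. For every learned solver, Algorithm 1*

1. *returns a point with residual at most $\varepsilon$;*
2. *performs at most $4D/\varepsilon$ iterations;*
3. *accepts at most $64Q$ proposals before it stops.*

*In particular, if all its calls are $\delta$-accurate, it uses at most $64Q$ evaluations of $T$ and at most $64Q$ solver calls.*

**Remark 2.** The order of successes and failures is irrelevant. If each call is $\delta$-accurate with conditional probability at least $p$, the expected number of accepted proposals is at least $p$ times the expected number of iterations. The latter is therefore at most $64Q/p$.

The inputs $\delta$ and $D$ can be removed at a constant cost.

**Corollary 1.** *There is a method, given only $x^0$, $\varepsilon$ and access to $T$ and the solver, with the following property. If Assumption 1 holds with $D\ge\varepsilon$, it returns a point with residual at most $\varepsilon$ after $O(D/\varepsilon)$ evaluations and solver calls. If all its calls are $\delta$-accurate for some $\delta\ge\varepsilon$, this number is $O(Q(\varepsilon,\delta,D))$. The implied constants are absolute.*

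## Learned Models and Optimality

A network can be trained directly for (3), with the left side of (4) as its loss. A solver can also be built from a *$\delta$-model*, meaning a map $\widehat T$ with $\|\widehat T(x)-T(x)\|\le\delta$ for all $x$. Given $(w,\beta)$, return any $y$ with

$$\|y-\widehat T(y)+\beta(y-w)\|\le\delta.$$

Such a point exists because the solution of (3) is one, and selecting one requires no evaluation of $T$. The call is $2\delta$-accurate. If $\widehat T$ is nonexpansive, a suitable $y$ is found by iterating the contraction $y\mapsto(\widehat T(y)+\beta w)/(1+\beta)$. Since $Q(\varepsilon,2\delta,D)\le4Q(\varepsilon,\delta,D)$, Theorem 2 gives a bound of $256Q$ evaluations for $\delta$-models.

The next theorem allows a method to know all parameters, query $T$ anywhere, and use the solver and the model without limit.

**Theorem 3.** *Let $\delta,D>0$, $N\ge1$ and $n\ge2N$. Consider any deterministic method that makes at most $N-1$ evaluations of $T$ and is supplied with the solver $\mathrm{L2O}(w,\beta)=w$ and the model $\widehat T=\mathrm I$. There is an operator $T$ satisfying Assumption 1 for which every solver call is $\delta$-accurate, $\widehat T$ is a $\delta$-model, and the output $x$ satisfies*

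$$
\|x-T(x)\|\ \ge\ \min\left\{\frac\delta2,\ \frac{\delta}{16\sqrt N}\log\!\Big(1+\frac{D}{\delta\sqrt N}\Big)\right\}.
$$

**Corollary 2.** *Let $\varepsilon<\delta/2$ and $n\ge Q$. A deterministic method that guarantees residual at most $\varepsilon$ under Assumption 1, given a $\delta$-accurate solver or a $\delta$-model, needs at least $Q/256-1$ evaluations in the worst case. Hence there is an absolute constant $c>0$ such that the optimal number of evaluations is $\Theta(Q)$ whenever $\varepsilon\le c\min\{\delta,D\}$ and $n\ge Q$.*

The idea behind the logarithm is as follows. An adversary answers each query with an average of earlier values of $G$ plus a positive multiple of a new coordinate vector. It keeps a reserve of slack in (2), which pays for these new components. Each addition of order $\delta$ to the coordinate sum costs a constant fraction of the reserve.

A residual well below $\delta$ therefore appears only once the coordinate sum has order $\delta\log(1+D/(\delta\sqrt N))$. That sum is spread over at most $N$ coordinates, which gives the bound.

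## Conclusions

A learned solver of fixed accuracy can remain useful below that accuracy. In the setting of Corollary 2, it reduces the number of trusted evaluations by more than a constant factor exactly when $\delta\ll\sqrt{D\varepsilon}$. The dependence on $D$ is then a squared logarithm. A single residual test per iteration obtains the full gain while retaining the optimal order when the network fails.

The gain requires accuracy on the regularized problems the method poses, and the guarantees concern residuals. The lower bound covers deterministic methods and general averaged operators. We leave open whether randomization, or a restriction to gradient or proximal operators, can lower the power of the logarithm.

## Appendix: Proofs

We first prove an error accumulation lemma, then Theorem 2 and Corollary 1. A selection lemma precedes the proofs of Theorem 3 and Corollary 2.

The first lemma draws on three earlier ideas. Correcting an inexact proximal step with the true operator value is due to Solodov and Svaiter (1999). The averaging identity is the transportation formula of Burachik, Sagastizábal, and Svaiter (1999). Comparing every iterate with the output is the proof pattern of the dual Halpern method (Yoon et al. 2024).

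**Lemma 1.** *Let Assumption 1 hold. Let $\lambda_0>\dots>\lambda_K>0$ with $\lambda_K\le2$, and let $y^0,\dots,y^{K-1}$ be arbitrary points. Set $z^0=x^0$, $g^0=0$, $h_k=\lambda_k-\lambda_{k+1}$, $t_k=h_k/\lambda_k$, and*

$$
\begin{aligned}
z^{k+1}&=(1-t_k)z^k+t_kT(y^k),\\
g^{k+1}&=(1-t_k)g^k+t_kG(y^k),\\
\xi^k&=T(y^k)+h_kG(y^k)-(z^k-\lambda_{k+1}g^k).
\end{aligned}
$$

*Then $x=z^K-(\lambda_K-1)g^K$ satisfies*

$$
\|G(x)\|\le\frac{2D}{\lambda_0}+\sqrt E,\qquad E=\sum_{k<K}\frac{\|\xi^k\|^2}{\lambda_k^2}.
$$

*Proof.* Put $a=G(x)$, $u=T(x)$ and

$$V_k=\frac2{\lambda_k}\langle g^k-a,\,z^k-u\rangle-\|g^k\|^2.$$

Applying (2) to $x$ and $x^\star$ gives $\langle a,u-x^\star\rangle\ge0$. Hence

$$V_0=\frac2{\lambda_0}\langle a,u-x^0\rangle\ge-\frac{2D\|a\|}{\lambda_0}. \tag{5}$$

Fix $k<K$ and write $t=t_k$, $p=G(y^k)-g^k$ and $q=T(y^k)-z^k$. Expanding the averages gives

$$
\langle g^{k+1}-a,z^{k+1}-u\rangle=(1-t)\langle g^k-a,z^k-u\rangle+t\langle G(y^k)-a,T(y^k)-u\rangle-t(1-t)\langle p,q\rangle.
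$$

The middle term is nonnegative by (2). Since $\lambda_{k+1}=(1-t)\lambda_k$ and $g^{k+1}=g^k+tp$,

$$V_{k+1}-V_k\ge-\frac{2t}{\lambda_k}\langle p,\,q+\lambda_kg^k\rangle-t^2\|p\|^2.$$

The definition of $\xi^k$ gives $q+\lambda_kg^k=\xi^k-t\lambda_kp$. Therefore

$$
V_{k+1}-V_k\ge t^2\|p\|^2-\frac{2t}{\lambda_k}\langle p,\xi^k\rangle\ge-\frac{\|\xi^k\|^2}{\lambda_k^2}. \tag{6}
$$

Finally, let $d=g^K-a$. Then $z^K-u=\lambda_Ka+(\lambda_K-1)d$, so

$$V_K=-\|a\|^2+\Big(1-\frac2{\lambda_K}\Big)\|d\|^2\le-\|a\|^2. \tag{7}$$

Combining (5)–(7) yields $\|a\|^2\le 2D\|a\|/\lambda_0+E$, which implies the claim. ∎

### Proof of Theorem 2

We count the iterations (Step 1) and then bound the residual (Step 2).

**Step 1.** Since $\varepsilon\le\min\{\delta,D\}$, we have $\ell\ge\log(1+\varepsilon/\delta)\ge(\varepsilon/\delta)\log2$. Thus $\theta\le1/(16\log2)<1$. Every iteration keeps $\lambda$ positive and lowers it by at least one. This proves claim 2.

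Consider the quantity $1+\theta(\lambda-1)$. An accepted proposal multiplies it by $1-\theta\le(1+\theta)^{-1}$, and a fallback step decreases it. It exceeds $1+\theta$ at the start of every iteration. If $M$ proposals are accepted, it follows that

$$(1+\theta)^M\le1+\theta\lambda_0,\qquad\text{where }\lambda_0=4D/\varepsilon.$$

Using $D\varepsilon/\delta^2=(e^\ell-1)^2$ and $e^\ell-1\le\ell e^\ell$, we get

$$\theta\lambda_0=\frac{(e^\ell-1)^2}{4\ell}\le e^{2\ell}-1.$$

Since $\log(1+\theta)\ge\theta/2$,

$$M\le\frac{4\ell}{\theta}=64Q. \tag{8}$$

This proves claim 3. Assumption 1 was not used in this step.

**Step 2.** The run has the form described in Lemma 1. In a fallback step, $h_k=1$ and $y^k=z^k-\lambda_{k+1}g^k$, so $\xi^k=0$. In an accepted step, $h_k=1+1/\beta$, so

$$\xi^k=\frac{G(y^k)+\beta(y^k-w)}{\beta},\qquad\|\xi^k\|\le\delta\theta(\lambda_k-1).$$

By (8), $E\le M\theta^2\delta^2\le4\ell\theta\delta^2=\varepsilon^2/4$. Lemma 1 bounds the output residual by $\varepsilon/2+\varepsilon/2$, which proves claim 1. ∎

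### Proof of Corollary 1

Start with $\hat\delta=\varepsilon$ and perform rounds $N=1,2,4,\dots$. Each round has two parts.

1. Run fallback steps only, with $\lambda_0=N$.
2. Define $\widehat D$ by $Q(\varepsilon,\hat\delta,\widehat D)=N$ and run Algorithm 1 with inputs $(x^0,\varepsilon,\hat\delta,\widehat D)$. At the first rejected proposal, abandon the run and double $\hat\delta$.

Evaluate the residual of each output, and stop once it is at most $\varepsilon$.

The value $\widehat D$ exists because $Q$ increases continuously from $0$ to $\infty$ in its last argument. Also $\widehat D\ge N\varepsilon\ge\varepsilon$, so (8) applies and round $N$ costs $O(N)$. The total cost is thus at most a constant times the last value of $N$.

By Lemma 1, the first part succeeds once $N\ge2D/\varepsilon$. The last round therefore has $N\le4D/\varepsilon$, for every solver.

Now suppose that all calls are $\delta$-accurate. Then $\hat\delta\le2\delta$ throughout. Define

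$$H(r)=\frac{r^2}{\varepsilon^2}\log^2\!\Big(e^2+\frac{\sqrt{D\varepsilon}}r\Big)\ \ge\ Q(\varepsilon,r,D).$$

The logarithm is at least $2$, so differentiation shows that $H(r)/r$ is nondecreasing.

We claim that $N\le2H(\hat\delta)$ at the start of each round. This holds initially. After a rejection, $N$ doubles and $H(\hat\delta)$ at least doubles. If a round fails without a rejection, Theorem 2 forces $\widehat D<D$. Then $N<H(\hat\delta)$, so the claim survives the doubling of $N$.

The last round thus has $N\le\min\{2H(2\delta),\,4D/\varepsilon\}$. Put $s=\sqrt{D\varepsilon}/\delta$. If $s\ge1$, then $\log(e^2+s/2)\le4\log(1+s)$, so $H(2\delta)\le64Q$. If $s\le1$, then $Q\ge(\log2)^2D/\varepsilon$. In both cases $N=O(Q)$. ∎

The next lemma is a standard consequence of Brouwer's theorem. Using such a selection to extend monotone data goes back to Debrunner and Flor (1964).

**Lemma 2.** *Let $v$ be a continuous map from the probability simplex in $\mathbb R^k$ to $\mathbb R^k$ with $\sum_i\omega_iv_i(\omega)\le0$ for all $\omega$. Then some $\omega$ satisfies $v_i(\omega)\le0$ for every $i$.*

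*Proof.* Let $v^+$ be the coordinatewise positive part and $S(\omega)=\sum_iv_i^+(\omega)$. The map $\omega\mapsto(\omega+v^+(\omega))/(1+S(\omega))$ has a fixed point, at which $v^+=S\omega$. If $S>0$, then $v_i>0$ on the support of $\omega$, contrary to the hypothesis. Hence $S=0$. ∎

### Proof of Theorem 3

By scaling and translation, assume that $\delta=1$ and the initial point is the origin. Treat the output as the last of $N$ queries $x_1,\dots,x_N$, repeating queries if necessary. We choose the answers $g_k=G(x_k)$ adaptively, as in the resisting oracle method of Nemirovski and Yudin (1983).

We state an invariant (Step 1), define candidate answers (Step 2), and show that one of them preserves the invariant (Steps 3 and 4). We then extend the answers to an operator (Step 5).

**Step 1.** Put $\Lambda=D/\sqrt N$ and $L=\log(1+\Lambda)>0$. Define

$$\Psi(u)=\begin{cases}e^u-1-u,&u\ge0,\\0,&u\le0.\end{cases}$$

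This function is nonnegative, convex and continuously differentiable, with $\Psi'(u)\ge\max\{u,0\}$. Also

$$\Psi(L)=\Lambda-\log(1+\Lambda)\le\min\{\Lambda,\Lambda^2\}. \tag{9}$$

For $p\ge0$, its conjugate is $\Psi^*(p)=(1+p)\log(1+p)-p\ge0$. For $p,q\ge0$,

$$
\Psi^*(p+q)-\Psi^*(p)-\Psi^*(q)=\int_0^p\!\!\int_0^q\frac{dr\,ds}{1+r+s}\le\min\{pq,\,2\sqrt{pq}\}, \tag{10}
$$

because $1+r+s\ge\max\{1,2\sqrt{rs}\}$.

After receiving $x_k$, choose a unit vector $e_k$ orthogonal to $x_1,\dots,x_k$ and $e_1,\dots,e_{k-1}$. This is possible since $n\ge2N$. The answer $g_k$ will lie in the span of $e_1,\dots,e_k$. We add one data pair for the fixed point,

$$x_\star=-\Lambda\sum_{r=1}^Ne_r,\qquad g_\star=0,$$

so that $\|x_\star\|=D$. Define

$$m(g)=\sum_{r=1}^N\langle g,e_r\rangle,\qquad X(g,g')=L\big(1-2\langle g,g'\rangle\big)-4m(g)-4m(g').$$

At stage $k$, the functionals $m$ and $\langle\cdot,x_\star\rangle$ are applied only to vectors in the span of $e_1,\dots,e_k$. Their values therefore do not depend on later choices.

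Write $X_{ij}=X(g_i,g_j)$. For all distinct indices $i,j$ defined so far, including $\star$, we maintain

$$
\langle g_i-g_j,\,x_i-x_j\rangle\ge\|g_i-g_j\|^2+\tfrac18\Psi(X_{ij}). \tag{11}
$$

For every $i\ne\star$, we also maintain

$$
\|g_i\|\le1,\qquad m(g_i)\ge0,\qquad X_{ii}\le0. \tag{12}
$$

Both conditions are vacuous before the first query. Note that $X_{\star\star}=L$.

**Step 2.** Suppose the invariant holds on $I=\{\star,1,\dots,k-1\}$. For a probability vector $\omega$ on $I$, let $\mathbb E$ denote expectation over independent indices $i,j\sim\omega$. Set

$$\bar g=\mathbb E\,g_i,\qquad \bar X_i=\sum_j\omega_jX_{ij},\qquad\rho_{\max}=\sqrt{1-\|\bar g\|^2}.$$

Let $\rho=\rho(\omega)$ minimize the strictly convex function

$$F(r)=r^2-\omega_\star\Lambda r+\tfrac18\,\mathbb E\,\Psi(\bar X_i-4r)$$

over $[0,\rho_{\max}]$. The minimizer is unique, and both $F$ and the interval vary continuously with $\omega$. Hence $\rho$ is continuous in $\omega$. Our candidate answer is

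$$g=g(\omega)=\bar g+\rho e_k.$$

Put

$$p_i=\Psi'(\bar X_i-4\rho),\qquad P=\mathbb E\,p_i,\qquad b=\omega_\star\Lambda+P/2\ge0.$$

Then $F'(\rho)=2\rho-b$. Optimality of $\rho$ leaves two cases:

$$\text{(A)}\quad2\rho=b;\qquad\qquad\text{(B)}\quad2\rho<b\ \text{ and }\ \rho=\rho_{\max}.$$

Every candidate satisfies (12). The conditions $\|g\|\le1$ and $m(g)\ge0$ are immediate. In case (B), $\|g\|=1$, so $X(g,g)\le-L$. In case (A), the inequality $\Psi'(u)\ge u$ gives

$$4\rho=2b\ge P\ge\mathbb EX_{ij}-4\rho.$$

Therefore $X(g,g)=\mathbb EX_{ij}-2L\rho^2-8\rho\le0$.

**Step 3.** The amount by which the candidate violates (11) against index $i$ is

$$v_i(\omega)=\|g-g_i\|^2+\tfrac18\Psi(X(g,g_i))-\langle g-g_i,\,x_k-x_i\rangle.$$

The choice of $e_k$ gives the identities

$$
\begin{aligned}
X(g,g_i)&=\bar X_i-4\rho,\\
\mathbb E\|g-g_i\|^2&=\rho^2+\tfrac12\mathbb E\|g_i-g_j\|^2,\\
\mathbb E\langle g-g_i,x_k-x_i\rangle&=\omega_\star\Lambda\rho+\tfrac12\mathbb E\langle g_i-g_j,x_i-x_j\rangle.
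\end{aligned}
$$

By (12), inequality (11) also holds for $i=j\ne\star$. For $i=j=\star$, it fails by exactly $\Psi(L)/8$. Consequently,

$$
\mathbb E\,v_i\le F(\rho)-\tfrac1{16}\mathbb E\,\Psi(X_{ij})+\tfrac1{16}\omega_\star^2\Psi(L). \tag{13}
$$

Fenchel's equality gives $\Psi(\bar X_i-4\rho)=p_i(\bar X_i-4\rho)-\Psi^*(p_i)$. Substituting this into $F$ and using $X_{ij}=X_{ji}$, we obtain

$$
F(\rho)-\tfrac1{16}\mathbb E\,\Psi(X_{ij})=\rho^2-b\rho+\tfrac1{16}\mathbb E\,J_{ij}, \tag{14}
$$

where

$$J_{ij}=(p_i+p_j)X_{ij}-\Psi(X_{ij})-\Psi^*(p_i)-\Psi^*(p_j).$$

If $X_{ij}\le0$, then $J_{ij}\le0$. For every pair, Fenchel's inequality and (10) give

$$J_{ij}\le\min\{p_ip_j,\,2\sqrt{p_ip_j}\}.$$

Let $\eta$ be the probability that $X_{ij}>0$. Independence and the Cauchy–Schwarz inequality yield $\mathbb EJ_{ij}\le\min\{P^2,\,2\sqrt\eta\,P\}$. In both cases (A) and (B), $\rho^2\le b\rho/2$. Thus (13) and (14) imply

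$$
16\,\mathbb E\,v_i\le-8b\rho+\min\{P^2,\,2\sqrt\eta\,P\}+\omega_\star^2\Psi(L). \tag{15}
$$

**Step 4.** We show that the right side of (15) is nonpositive. In case (A),

$$8b\rho=4b^2\ge P^2+4\omega_\star^2\Lambda^2,$$

and the claim follows from (9).

In case (B), observe that $X_{ij}>0$ forces $\langle g_i,g_j\rangle<1/2$, because $m(g_i),m(g_j)\ge0$. All the inner products are at most one, so

$$\rho^2=\rho_{\max}^2=\mathbb E\big(1-\langle g_i,g_j\rangle\big)\ge\eta/2.$$

Moreover, $\eta\ge\omega_\star^2$ since $X_{\star\star}>0$. Hence

$$8b\rho\ge4\sqrt\eta\,b\ge2\sqrt\eta\,P+4\omega_\star^2\Lambda,$$

and the claim again follows from (9).

We have shown that $\sum_i\omega_iv_i(\omega)\le0$ for every $\omega$. Lemma 2 provides an $\omega$ with $v_i(\omega)\le0$ for all $i\in I$. The answer $g_k=g(\omega)$ preserves (11) and (12), which completes the induction.

**Step 5.** After $N$ stages, all pairs, including $(x_\star,0)$, satisfy

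$$\langle g_i-g_j,x_i-x_j\rangle\ge\|g_i-g_j\|^2,\qquad\|g_i\|\le1. \tag{16}$$

In particular, equal query points have equal answers.

These data extend to a map on $\mathbb R^n$ with the same two properties. The fact is known (Debrunner and Flor 1964; Bauschke 2007), and we include the short argument. For a new point $x$ and any weights $\omega$, the mean $\bar g$ satisfies

$$
\mathbb E\big[\|\bar g-g_i\|^2-\langle\bar g-g_i,x-x_i\rangle\big]=\tfrac12\mathbb E\big[\|g_i-g_j\|^2-\langle g_i-g_j,x_i-x_j\rangle\big]\le0.
$$

By Lemma 2, some $\bar g$ can be assigned to $x$ while preserving (16). Repeat this along a countable dense set. The resulting map is 1-Lipschitz, so it extends continuously to a map $G$ on $\mathbb R^n$ that still satisfies (16).

By (2), $T=\mathrm I-G$ is firmly nonexpansive. It fixes $x_\star$, so Assumption 1 holds. Since $\|G\|\le1$ everywhere, the identity is a $1$-model and the solver $\mathrm{L2O}(w,\beta)=w$ is always $1$-accurate. The method is deterministic, so on this $T$ it makes the same queries and outputs $x_N$.

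Finally, $X_{NN}\le0$ gives

$$L\big(1-2\|g_N\|^2\big)\le8m(g_N)\le8\sqrt N\,\|g_N\|.$$

Thus either $\|g_N\|\ge1/2$ or $\|g_N\|\ge L/(16\sqrt N)$. Undoing the scaling proves the theorem. ∎

### Proof of Corollary 2

Suppose a method succeeds with $N-1$ evaluations, where $N<Q/256$. Then $n\ge2N$, so Theorem 3 applies. Put $u=16\varepsilon\sqrt N/\delta$. Since $\varepsilon<\delta/2$, the theorem gives

$$e^u-1\ge\frac D{\delta\sqrt N}=\frac{16D\varepsilon}{\delta^2u}.$$

Hence $(e^u-1)^2\ge u(e^u-1)\ge D\varepsilon/\delta^2$, so $u\ge\ell$. This means $N\ge Q/256$, a contradiction.

For the last assertion, the inequality $\log(1+s)\ge(\log2)\min\{1,s\}$ gives

$$Q\ge(\log2)^2\min\{\delta^2/\varepsilon^2,\ D/\varepsilon\}.$$

For a small enough absolute constant $c$, the condition $\varepsilon\le c\min\{\delta,D\}$ therefore implies $Q\ge512$, and the lower bound is at least $Q/512$. Theorem 2 supplies the upper bounds of $64Q$ for a $\delta$-accurate solver and $256Q$ for a $\delta$-model. ∎
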